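\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\entp}[1]{\operatorname{N}(#1)}
\newcommand{\low}{\mathcal{A}}

\begin{document}

\title{Berger--Tung Coding in the Quadratic AWGN CEO Problem:\\
Generic Suboptimality above Twice the Noise Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CEO problem under mean-squared error is considered for a scalar source of finite variance, observed by $M\ge2$ agents in independent Gaussian noises of equal variance $\sigma_Z^2$. For a Gaussian source, Berger--Tung coding attains the minimum sum rate. This is shown to be exceptional. For a generic source, in the sense of Baire category for the quadratic Wasserstein metric, the Berger--Tung sum rate with the best test channels is strictly suboptimal for every $M\ge 2$ and at every distortion strictly between $2\sigma_Z^2$ and the source variance. So is every finite-letter extension of it. Among these sources are some whose entropy power is arbitrarily close to their power. The proof rests on a source with rare spikes, for which the gap stays bounded away from zero as $M$ grows. The gaps obtained are very small, and distortions of at most $2\sigma_Z^2$ are not covered by the genericity result.
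\end{abstract}

\section{Introduction}

In the CEO problem~\cite{BZV}, $M$ agents separately compress noisy observations of one source, and a decoder estimates the source from their messages. When the noises are additive and Gaussian and the criterion is the mean-squared error, one speaks of the {\it quadratic AWGN CEO problem.} If the source is Gaussian too, the quantize-and-bin scheme of Berger and Tung~\cite{Berger,Tung} is optimal~\cite{Oohama,PTR}.

For other sources, Eswaran and Gastpar~\cite{EG} enclosed the minimum sum rate between two bounds of the same form, the lower one involving the entropy power of the source and the upper one its power. Their upper bound is the Berger--Tung rate with Gaussian test channels, and they note that other test channels can improve it. This leaves a basic question: is the minimum sum rate given by the {\it best} Berger--Tung test channels? We show that it is not. For equal noise variances $\sigma_Z^2$, our results are these:
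\begin{itemize}
\item For a generic source of finite variance $\sigma_X^2$, no finite-letter Berger--Tung bound is tight, for any $M\ge2$ and any distortion $D$ with $2\sigma_Z^2<D<\sigma_X^2$. (Theorem~\ref{thm-generic}.)
\item This happens for sources whose power and entropy power are arbitrarily close. Hence the optimality of Berger--Tung coding does not extend to any neighborhood of a Gaussian source with $\sigma_X^2>2\sigma_Z^2$. (Corollary~\ref{cor-gauss}.)
\item For a source with rare Gaussian spikes, a block code is given that beats Berger--Tung coding by a margin that does not vanish as $M\to\infty$. (Theorem~\ref{thm-spike}.)
\end{itemize}

Berger--Tung coding is known to be suboptimal in other problems. K\"orner and Marton~\cite{KM} showed this for a modulo-two sum, and Krithivasan and Pradhan~\cite{KP} improved on its Gaussian version for a difference of Gaussian sources. Such problems can be rewritten as CEO problems by enlarging the source and changing the distortion measure~\cite{WA}. Closest to our work are Wagner, Kelly and Altu\u{g}~\cite{WKA}, who showed that encoders gain by quantizing a common component with the same code, and Shirani and Pradhan~\cite{SP14,SP19}, who used codes of finite length for components that are only almost common. Our code uses both ideas. In those examples, the observations and the distortion measure can be tailored to the purpose. Here both are prescribed, and only the law of one real variable is free. The new ingredients are a source for which coordination pays under these constraints, a lower bound on all Berger--Tung schemes for that source, and the passage from one source to a generic one.

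Further bounds for non-Gaussian sources in Gaussian noise appear in~\cite{AKG,GS}. Under logarithmic loss, by contrast with our results, Berger--Tung coding is optimal for all finite-alphabet CEO problems with conditionally independent observations~\cite{CW}.

\subsection*{Notation}

Logarithms are natural. We write $H_2$ for the binary entropy function, $|\cdot|$ for the Euclidean norm, and $\mmse(X|U)=\E|X-\E[X|U]|^2$. Boldface collects the variables of all agents, as in $\bU=(U_1,\dots,U_M)$. The entropy power of $X$ is $\entp{X}=e^{2h(X)}/(2\pi e)$, and its Fisher information is $J(X)\in(0,\infty]$. We call $X$ subgaussian if $\E e^{tX^2}<\infty$ for some $t>0$.

\section{CEO Problem Statement}

\subsection{The Quadratic AWGN CEO Problem}

The source $X_1,X_2,\dots$ is i.i.d.\ with finite variance $\sigma_X^2$. Agent $m$ observes $Y_{m,i}=X_i+Z_{m,i}$, where the $Z_{m,i}$ are i.i.d.\ $\mathcal N(0,\sigma_Z^2)$ and independent of the source. It maps $Y_m^n$ to one of $e^{nR_m}$ messages. From the $M$ messages, the decoder forms $\hat X^n$. We denote by $R_X^{CEO}(D)$ the infimum of $\sum_mR_m$ over sequences of codes with $\limsup_n\frac1n\E|X^n-\hat X^n|^2\le D$.

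This function is convex and non-increasing. It is finite for $D>\sigma_Z^2$ and zero for $D\ge\sigma_X^2$. For $D<\sigma_X^2$ it is positive, since it dominates the ordinary rate-distortion function of $X$.

\subsection{Generic Sources}

For $J\in(0,\infty]$, let $\mathcal P_J$ be the set of laws on $\mathbb R$ with finite variance and Fisher information at most $J$. Thus $\mathcal P_\infty$ contains all laws of finite variance. We equip $\mathcal P_J$ with the quadratic Wasserstein metric $W_2$. Fisher information is convex and weakly lower semicontinuous~\cite[Ch.~4]{Huber}, so $\mathcal P_J$ is a closed subset of the complete space $\mathcal P_\infty$. A property is {\it generic} in $\mathcal P_J$ if it holds on a countable intersection of dense open subsets. By Baire's theorem, such an intersection is dense.

\section{The Berger--Tung Bound and Its Extensions}\label{sec-BT}

A {\it $k$-letter test channel} consists of a finite-valued time-sharing variable $T$, independent of $(X^k,\bY^k)$, and kernels $P(u_m|y_m^k,t)$, applied independently by the agents. The $k$-letter Berger--Tung sum rate is
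\begin{align}
R_X^{(k)}(D)=\inf\Big\{\tfrac1kI(\bY^k;\bU|T)\;:\;\tfrac1k\mmse(X^k|\bU,T)\le D\Big\}.
\end{align}
The usual bound is the case $k=1$. For $\lambda>0$, we call $I(\bY^k;\bU|T)+\lambda\mmse(X^k|\bU,T)$ the {\it cost} of the test channel. We let $L_k(X)$ be the infimum of the cost, divided by $k$. Its dependence on $\lambda$, $\sigma_Z$ and $M$ is left implicit.

Time sharing does not lower $L_k$. Finite alphabets for the $U_m$ suffice, since quantizing $\bU$ ever more finely never increases the information and recovers the mean-squared error in the limit. Concatenating test channels shows that $L_{jk}\le L_k$. Finally,
\begin{align}
\inf_D\big(R_X^{CEO}(D)+\lambda D\big)\;\le\;L_k(X)\;=\;\inf_D\big(R_X^{(k)}(D)+\lambda D\big).\label{eq-BT}
\end{align}
The inequality is the Berger--Tung coding theorem for blocks of $k$ letters. Its finite-alphabet form, as stated in~\cite{WA}, is enough: kernels with finitely many outputs can be approximated by kernels acting on quantized observations, and the distortion measure is then the conditional mean of $|X^k-\hat x^k|^2$ given these observations.

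We need three properties of $L_k$, which are proved in Appendix~\ref{app-BT}. The first relates the slope $\lambda$ to the distortion.

\begin{lemma}\label{lem-slope}
If $\lambda>0$ and $R_X^{(k)}(D)+\lambda D=L_k(X)$, then $D\le\sigma_Z^2+1/(2\lambda)$.
\end{lemma}

\begin{lemma}\label{lem-cont}
For fixed $M$ and $k$, the value $L_k(X)$ is jointly continuous in the law of $X$ (under $W_2$), in $\sigma_Z>0$ and in $\lambda>0$.
\end{lemma}

The third property says that a mixture of distant components is best coded by sending the component labels losslessly. Let $X_{(0)},\dots,X_{(r)}$ be subgaussian. For $b\in\{0,\dots,r\}^n$, let $\mathcal L(b)$ be the infimum of the cost for one block of $n$ independent letters distributed as $X_{(b_1)},\dots,X_{(b_n)}$.

\begin{lemma}\label{lem-mix}
Let $X=AB+X_{(B)}$, where $A>0$ and $B\in\{0,\dots,r\}$ is independent of the components. There is a constant $C$ such that, for $A\ge C$,
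\begin{align}
\big|\,nL_n(X)-nH(B)-\E\mathcal L(B^n)\,\big|\le Ce^{-A^2/C}.
\end{align}
The constant does not depend on $A$ or on the law of $B$, and it is uniform over compact sets of $(\sigma_Z,\lambda)\in(0,\infty)^2$.
\end{lemma}

\section{Main Results}\label{sec-main}

\subsection{Generic Suboptimality}

\begin{thm}\label{thm-generic}
Let $J\in(0,\infty]$. A generic source $X$ in $\mathcal P_J$ has the following property. For every number of agents $M\ge2$, every common noise variance $\sigma_Z^2>0$ and every $k\ge1$,
\begin{align}
R_X^{CEO}(D)<R_X^{(k)}(D)\qquad\text{whenever }2\sigma_Z^2<D<\sigma_X^2.\label{eq-main}
\end{align}
\end{thm}

All results of this section are proved in Appendix~\ref{app-main}.

The distance between the two bounds of~\cite{EG} is controlled by the ratio $\sigma_X^2/\entp X$ and by a parameter $\kappa_X$, which equals $\entp XJ(X)$ by de Bruijn's identity. Both equal one for a Gaussian source.

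\begin{cor}\label{cor-gauss}
For all $P,\eta>0$, there is a source with
\begin{align}
P\le\entp X\le\sigma_X^2\le(1+\eta)P\qquad\text{and}\qquad\kappa_X\le1+\eta
\end{align}
for which \eqref{eq-main} holds for all $M\ge2$, $\sigma_Z^2>0$ and $k\ge1$.
\end{cor}

\begin{remark}
Theorem~\ref{thm-generic} is obtained by adding components of small probability far out in the tail of a given source. It therefore does not decide the question for any prescribed source, such as the uniform one.
\end{remark}

\subsection{A Source with Rare Spikes}

In this subsection, $\sigma_Z^2=1$. Given $\lambda,\beta,g>0$ and a small $\eps>0$, let
\begin{align}
X=K(a+\xi),\qquad K\sim\operatorname{Bernoulli}(\eps),\qquad\xi\sim\mathcal N(0,v),\label{eq-spike}
\end{align}
with $K$ and $\xi$ independent, where $a>0$ and $v$ are given by
\begin{align}
\ell=\log(1/\eps),\qquad\lambda a^2=\ell+g,\qquad2\lambda av=\beta.\label{eq-par}
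\end{align}
As $\eps\to0$, the variance $v$ tends to zero like $\ell^{-1/2}$.

\begin{thm}\label{thm-spike}
There are absolute constants $\beta,c>0$ and $M_0$, and numbers $g_M>0$ that are constant for $M\ge M_0$, with the following property. Let $0<\lambda<1/2$, and let $\eps$ be small enough, depending only on $\lambda$. For every $M\ge2$, the source \eqref{eq-spike} with $g=g_M$ has a distortion level $D$ at which
\begin{align}
R_X^{CEO}(D)\le R_X^{(k)}(D)-c\,\eps\qquad\text{for all }k\le\eps^{-1/2}.
\end{align}
The source and $D$ are the same for all $M\ge M_0$.
\end{thm}

The parameters are chosen so that a spike is barely worth reporting. Its position costs about $\ell$ nats, and knowing it saves about $\ell+g$ in weighted distortion. Given the observations, this saving shifts by about $\beta\sum_m(Y_m-a)$. Hence it pays to leave out the spikes that look small. It turns out that in a good Berger--Tung scheme, each agent raises a flag or stays silent, and a spike is left out only if all agents are silent.

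To describe this, let $W_1,\dots,W_M$ be i.i.d.\ $\mathcal N(0,1)$. A {\it rule} consists of $M$ independent channels $W_m\mapsto F_m\in\{0,1\}$ with $s_m=\Pr(F_m=0)>0$. For a rule, put
\begin{gather}
s=\prod_ms_m,\qquad\mu_m=-\E[W_m|F_m=0],\qquad I_m=I(W_m;F_m),\nonumber\\
\Psi=1+\log\frac1s+\sum_m\Big(\beta\mu_m-\frac{I_m}s\Big).\label{eq-Psi}
\end{gather}
Compared with reporting every spike, applying the rule to every spike gains $s(\Psi-g)$ per spike.

A block code can do more. For $\lambda<1/2$, all agents detect the same spikes with high probability. They can therefore use a common vector quantizer to select some spikes for outright announcement, and apply the rule to the remaining fraction $t$ only. The gain becomes $ts(\Psi-g+\log\frac1t)$. We take $t=1/e$. The next lemma shows that this can beat the best rule used alone.

\begin{lemma}\label{lem-rule}
There are $\beta,c>0$, $M_0$, and $g_M>0$, constant for $M\ge M_0$, such that for each $M\ge2$:
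\begin{enumerate}
\item[(a)] every rule with $M$ agents satisfies $s(\Psi-g_M)\le c$;
\item[(b)] some rule with $\min\{M,M_0\}$ agents satisfies $\frac se(\Psi-g_M+1)\ge3c$.
\end{enumerate}
\end{lemma}

The following two lemmas make the preceding discussion rigorous. They refer to the source \eqref{eq-spike} with the constants of Lemma~\ref{lem-rule} and a fixed $\lambda\in(0,1/2)$. The terms $o(1)$ vanish as $\eps\to0$, uniformly in $M$ and $k$.

\begin{lemma}\label{lem-lower}
For $k\le\eps^{-1/2}$, we have $L_k(X)\ge\eps(\ell+1-c-o(1))$.
\end{lemma}

\begin{lemma}\label{lem-upper}
For $n=\lceil\ell/\eps\rceil$, we have $L_n(X)\le\eps(\ell+1-3c+o(1))$.
\end{lemma}

\begin{remark}
The constant $c$ produced by the proof is tiny, so these results concern exact optimality and not a saving of practical size. The condition $\lambda<1/2$ lets a single agent detect the spikes. Through Lemma~\ref{lem-slope}, it is the origin of the restriction $D>2\sigma_Z^2$. We do not know whether Theorem~\ref{thm-generic} extends to lower distortions.
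\end{remark}

\appendices

\section{Proofs for Section~\ref{sec-BT}}\label{app-BT}

\subsection{Proof of Lemma~\ref{lem-slope}}

Suppose that $\lambda(D-\sigma_Z^2)>1/2$, and fix $u>0$ with $\lambda(D-\sigma_Z^2)/(1+u)>1/2$. Take test channels with distortions $D'\le D$ whose rates tend to $R_X^{(k)}(D)$. Their costs per letter are at least $L_k(X)=R_X^{(k)}(D)+\lambda D$. Hence $D'\to D$, and the costs per letter tend to $L_k(X)$.

Let $\hat X^k=\E[X^k|\bU,T]$, $G=X^k-\hat X^k$ and $G'=Y_1^k-\hat X^k=G+Z_1^k$. With the $L^2$ inner product, the squared distance from $G$ to the line through $G'$ is at most $\|Z_1^k\|^2=k\sigma_Z^2$. Therefore $G'\neq0$ once $D'>\sigma_Z^2$, and
\begin{align}
\langle G,G'\rangle^2/\|G'\|^2\ge k(D'-\sigma_Z^2).
\end{align}
Let agent 1 also output $U'=\alpha Y_1^k+N^k$, where $N^k$ is an independent standard Gaussian vector and $\alpha^2\|G'\|^2=ku$. The decoder can form $\alpha G'+N^k$. By the maximum entropy bound, the information grows by at most $ku/2$. By linear estimation of $G$ from $\alpha G'+N^k$, the squared error falls by at least $\frac u{1+u}k(D'-\sigma_Z^2)$. In the limit, the cost per letter thus falls below $L_k(X)$, which is impossible. \hfill$\blacksquare$

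\subsection{Proof of Lemma~\ref{lem-cont}}

Replacing $(X,\sigma_Z,\lambda)$ by $(X/\sigma_Z,1,\lambda\sigma_Z^2)$ leaves $L_k$ unchanged. Replacing $\lambda$ by $\lambda'$ multiplies it by at most $\max\{1,\lambda'/\lambda\}$. So it suffices to prove continuity in the source, for $\sigma_Z=1$ and fixed $\lambda$.

Fix a law $P^*$ and $\eta\in(0,1)$. Choose $t_1$, and a neighborhood of $P^*$, such that $\E[|X^k|^2;|X^k|>t_1]\le\eta$ throughout the neighborhood. Let $P$ and $P'$ belong to it. Take a test channel without time sharing whose cost under $P'$ is within $\eta$ of the infimum, together with its best estimator. We modify them in two ways.

First, project the estimate onto the ball of radius $t_1$. This adds at most $4\eta$ to the squared error. Second, let agent $m$ output a new symbol $*$ when $|Y_m^k|>t_2$, and let the estimate be zero when some agent does so. If $\tau\le1/2$ bounds the probability of that event, this adds at most $MH_2(\tau)$ to the information and $\eta+t_1^2\tau$ to the squared error. We choose $t_2$ so that $MH_2(\tau)+t_1^2\tau\le\eta$ throughout the neighborhood.

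Now use the modified scheme under $P$. It depends on $Y_m^k$ only through $\tilde Y_m$, which equals $Y_m^k$ if $|Y_m^k|\le t_2$ and $*$ otherwise. When exactly the agents in a set $\mathcal S$ have $\tilde Y_m\ne*$, the density of $\tilde\bY$ is
\begin{align}
\E\Big[\omega(X^k)^{M-|\mathcal S|}\prod_{m\in\mathcal S}\varphi(y_m-X^k)\Big],
\end{align}
where $\varphi$ is the standard Gaussian density and $\omega(x)=\Pr(|x+Z_1^k|>t_2)>0$. The integrands are uniformly Lipschitz in $X^k$. Under $P^*$, the expectations are bounded away from zero for $|y_m|\le t_2$. After shrinking the neighborhood, the density under $P$ is therefore at most $1+\eta$ times that under $P'$. Since $I(\tilde\bY;\bU)=\min_Q\E D(P_{\bU|\tilde\bY}\|Q)$, the information grows by at most this factor.

The squared error is $\E[|X^k|^2-2X^k\cdot f_1(X^k)+f_2(X^k)]$, where $f_1(x)=\E[\hat X^k|X^k=x]$ and $f_2(x)=\E[|\hat X^k|^2|X^k=x]$. These are Gaussian averages of functions bounded by $t_1$ and $t_1^2$. They are thus bounded and Lipschitz, with constants that do not depend on the test channel. After shrinking the neighborhood again, the squared error changes by at most $\eta$.

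Since $L_k\le\lambda\sigma_X^2$, we obtain $L_k(P)\le L_k(P')+O(\eta)$ for all $P,P'$ near $P^*$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem-mix}}

Call a quantity {\it negligible} if it is at most $Ce^{-A^2/C}$, with $C$ as in the lemma.

\subsubsection*{Lower bound}
Take a test channel without time sharing. Put $\hat X_i=\E[X_i|\bU]$ and $\check X_i=\E[X_i|\bU,B^n]$. The cost equals
\begin{align}
nH(B)+\Big[I(\bY^n;\bU|B^n)+\lambda\mmse(X^n|\bU,B^n)\Big]+\Big[\lambda\sum_i\E(\check X_i-\hat X_i)^2-H(B^n|\bU)\Big].
\end{align}
The first bracket is at least $\E\mathcal L(B^n)$, because a known shift of the source is immaterial.

Guess $B_i$ as the label nearest to $\hat X_i/A$, and let $q_i$ be the error probability. An error implies $|\hat X_i-AB_i|\ge A/2$. By Jensen's inequality, $\check X_i-AB_i$ is subgaussian with constants depending only on the components, so it exceeds $A/4$ in magnitude with negligible probability. Hence $\E(\check X_i-\hat X_i)^2\ge q_iA^2/16$, up to a negligible term. Fano's inequality gives
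\begin{align}
H(B_i|\bU)\le H_2(q_i)+q_i\log r\le\lambda q_iA^2/16+re^{-\lambda A^2/16},
\end{align}
where we used
\begin{align}
H_2(q)\le qy+\log(1+e^{-y})\le qy+e^{-y}\qquad(y\in\mathbb R).\label{eq-H2}
\end{align}
So the second bracket is non-negative up to a negligible term.

\subsubsection*{Upper bound}
For each $b$, take a test channel $(Q_m^b)_m$ without time sharing whose cost is at most $\mathcal L(b)+\zeta$, where $0<\zeta\le1$. Write $\bU^b$ for its output and $\bar Q_m^b$ for the law of $U_m^b$. Let $p_b$ be the density of $Y_m^n$ given $B^n=b$.

Let $\theta\le1/4$, $b\ne b'$ and $|y-Ab'|\le\theta A$. Subgaussianity gives $p_b(y)\le C_1e^{-A^2/C_1}$, while $p_{b'}(y)\ge C_1^{-1}e^{-\theta^2A^2/\sigma_Z^2}$, with $C_1$ independent of $\theta$. Fix $\theta$ so small that $p_b(y)/p_{b'}(y)$ is negligible for all such $b,b',y$.

If $|Y_m^n-Ab|\le\theta A$ for some $b$, agent $m$ outputs $S_m=b$ and $U_m\sim Q_m^b(\cdot|Y_m^n-Ab)$. Otherwise it outputs $S_m=U_m=*$. The probability that some $S_m$ differs from $B^n$ is negligible, and so is $H(\bS|B^n)$. Moreover,
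\begin{align}
I(\bY^n;\bS,\bU)\le nH(B)+H(\bS|B^n)+I(\bY^n;\bU|B^n,\bS).
\end{align}
Given $B^n=b$, split the last term by the chain rule. The agents with $S_m=b$ contribute at most $I(\bY^n;\bU^b|B^n=b,\bS)\le I(\bY^n;\bU^b|B^n=b)$, since $\bS$ is a function of $\bY^n$. The others contribute at most
\begin{align}
\sum_m\sum_{b'\ne b}\int_{|y-Ab'|\le\theta A}p_b(y)\,D\big(Q_m^{b'}(\cdot|y-Ab')\,\big\|\,\bar Q_m^{b'}\big)\,dy.
\end{align}
This is negligible, because each integral would be at most $\mathcal L(b')+1$ if $p_b$ were replaced by $p_{b'}$.

If all agents declare the same $b$, the decoder projects the estimate belonging to $\bU^b$ onto the ball of radius $A$ and adds $Ab$. Otherwise it outputs zero. By subgaussianity, the projection and the wrong declarations add a negligible squared error. None of the negligible terms depends on $\zeta$, so we may let $\zeta\to0$. \hfill$\blacksquare$

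\section{Proofs for Section~\ref{sec-main}}\label{app-main}

A law with mean $\mu$ has divergence at least $\mu^2/2$ from $\mathcal N(0,1)$. Hence, for $W\sim\mathcal N(0,1)$ and any $U$,
\begin{align}
\E\big[\E[W|U]^2\big]\le2I(W;U).\label{eq-mean}
\end{align}

\subsection{Proof of Lemma~\ref{lem-rule}}

Write $\tau=\log(1/s)$ and $b=\log\beta$. Asymptotic notation in this proof refers to $\beta\to\infty$ and is uniform in $M$.

The law of $W_m$ given $F_m=0$ has density at most $1/s_m$ with respect to $\mathcal N(0,1)$. Thus $\mu_m\le\sqrt{2\log(1/s_m)}\le\sqrt{2\tau}$. If $s_m<1$, then \eqref{eq-mean} gives $I_m\ge s_m\mu_m^2/(2(1-s_m))$. Maximizing over $\mu_m$, we get
\begin{align}
\beta\mu_m-\frac{I_m}s\le\frac{\beta^2s(1-s_m)}{2s_m},
\end{align}
which also holds for $s_m=1$. We use the first bound for an agent with the smallest $s_m$. We use the second for all other agents, for which $s_m\ge\sqrt s$. Since $\sum_m(1-s_m)\le\tau$, every rule satisfies
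\begin{align}
\Psi\le1+\tau+\beta\sqrt{2\tau}+\tfrac12\beta^2\tau e^{-\tau/2}.\label{eq-Psibound}
\end{align}

Let $\bar g_M$ be the supremum of $\Psi$ over rules with $M$ agents and $\tau\le2.2b$. It is non-decreasing in $M$, because an agent may always stay silent. By \eqref{eq-Psibound}, it has a finite limit $\bar g_\infty$.

Consider two agents with $F_m=0$ exactly when $W_m<-z$, where $z$ is chosen so that $s_m=\beta^{-0.9}$. Then $\tau=1.8b$, $\mu_m\ge z=(1-o(1))\sqrt{1.8b}$, and $I_m/s=\beta^{1.8}H_2(\beta^{-0.9})=O(b\beta^{0.9})$. Hence
\begin{align}
\bar g_2\ge(1-o(1))\,\beta\sqrt{7.2b}.
\end{align}
For $2.2b\le\tau\le3.5b$, Inequality~\eqref{eq-Psibound} gives $\Psi\le\beta\sqrt{7b}+O(b\beta^{0.9})$. For large $\beta$, this is below $\bar g_2$.

For $\tau\ge3.5b$, the right-hand side of \eqref{eq-Psibound}, multiplied by $e^{-\tau}$, decreases in $\tau$. Hence $s\Psi=O(\beta^{-2.5}\sqrt b)$. For large $\beta$, this is at most $c=\beta^{-2.2}/20$.

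Fix such a $\beta$, and choose $M_0\ge2$ with $\bar g_{M_0}>\bar g_\infty-1/2$. Put $g_M=\bar g_M$ for $M<M_0$ and $g_M=\bar g_\infty$ otherwise. The three ranges of $\tau$ give (a). For (b), take a rule with $\min\{M,M_0\}$ agents, $\tau\le2.2b$ and $\Psi>g_M-1/2$. It has $s\ge20c$, so $\frac se(\Psi-g_M+1)\ge10c/e>3c$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem-lower}}

Take a $k$-letter test channel with finite alphabets and no time sharing. Let $\mathcal E_i$ be the event that the block has exactly one spike, at position $i$. Put $r_i=I(\bY^k;\bU|\xi_i,\mathcal E_i)$. Since the $K_i$ are independent,
\begin{align}
I(\bY^k;\bU)\ge I(K^k;\bU)+I(\bY^k;\bU|K^k,\xi^k)\ge\sum_i\Big(I(K_i;\bU)+\eps(1-\eps)^{k-1}r_i\Big).
\end{align}
Fix $i$ and drop it from $r_i$ and $\xi_i$. Define $\Delta$ by
\begin{align}
I(K_i;\bU)+\eps(1-\eps)^{k-1}r+\lambda\mmse(X_i|\bU)=\eps(\ell+1+\Delta).
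\end{align}
It suffices to show that $\liminf\Delta\ge-c$ along any sequence $\eps\to0$, with $M$, $k$, $i$ and the test channel varying arbitrarily. We pass to subsequences freely. In particular, we assume that $g=g_M$ is constant and that $\Delta\le0$.

Let $P$ be the law of $\bU$. Let $P_1$, $P_*$ and $P_0$ be its laws given $K_i=1$, given $\mathcal E_i$, and given $K^k=0$. We write $\E_1$ and $\E_*$ for expectations under the first two conditions. Since $k\eps\le\sqrt\eps$, the laws $P_1$ and $P_*$ are within $\sqrt\eps$ in total variation, and so are $P$ and $P_0$.

\subsubsection*{Step 1: The cost in terms of the posterior}
Let $p=\Pr(K_i=1|\bU)=\eps P_1(\bU)/P(\bU)$ and $\hat\xi=\E_1[\xi|\bU]$. Then
\begin{align}
I(K_i;\bU)&=H_2(\eps)-\eps\,\E_1[H_2(p)/p],\\
\mmse(X_i|\bU)&=\eps(a^2+v)-\eps\,\E_1[p(a+\hat\xi)^2]\ge\eps\,\E_1[(1-p)(a^2+2a\xi)].
\end{align}
The inequality uses $\E_1\xi=0$ and $\E_1\hat\xi^2\le v$. Put $\phi(p)=(1-p)\ell-H_2(p)/p$. From \eqref{eq-par} and $H_2(\eps)=\eps(\ell+1+o(1))$, we get
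\begin{align}
\Delta\ge(1-\sqrt\eps)\,r+\E_1[\phi(p)+g(1-p)]+\frac\beta v\E_1[(1-p)\xi]-o(1).\label{eq-D1}
\end{align}

Given $\mathcal E_i$ and $\xi=x$, the pairs $(Y_m^k,U_m)$ are independent across agents. Under this condition, let $Q^x$ be the law of $\bU$, which is a product law, and let $r(x)=\sum_mI(Y_m^k;U_m)$. Then $r=\E r(\xi)$. Put
\begin{align}
\rho=\E_*\Big[\sum_mZ_{m,i}\,\Big|\,\bU,\xi\Big]=\sum_m\E_*[Z_{m,i}|U_m,\xi].
\end{align}
Given $\xi=x$, the summands are independent and centered. So \eqref{eq-mean} yields
\begin{align}
\E_*[\rho^2|\xi=x]\le2r(x).\label{eq-rho}
\end{align}
Differentiating the Gaussian densities gives $\partial_xQ^x(u)=Q^x(u)\rho(u,x)$. Gaussian integration by parts in $\xi$ then gives $\E_*[(1-p)\xi]=v\,\E_*[(1-p)\rho]$. Blocks with further spikes contribute at most $k\eps\sqrt v=o(v)$ in magnitude to $\E_1[(1-p)\xi]$. Hence
\begin{align}
\frac\beta v\E_1[(1-p)\xi]=(1-\eps)^{k-1}\beta\,\E_*[(1-p)\rho]+o(1)\ge-\beta\sqrt{2r}-o(1).\label{eq-stein}
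\end{align}

\subsubsection*{Step 2: A spike is either reported or hidden}
Let $\low=\{u:p\le\eps^{0.9}\}$ and $\bar s=P_1(\low)$. We bound $\phi$ in three ranges.
\begin{itemize}
\item On $\low$, the bound $H_2(p)/p\le1+\log(1/p)$ gives $\phi(p)\ge\log(p/\eps)-1-\ell\eps^{0.9}$. By the log-sum inequality, $\E_1[\log(p/\eps);\low]\ge\bar s\log\bar s$.
\item For $\eps^{0.9}<p<1/2$, we have $\phi(p)\ge(1-p)\ell+\log p-1$. This function is concave, and its values at the endpoints exceed $\ell/20$ for small $\eps$.
\item For $p\ge1/2$, Inequality~\eqref{eq-H2} with $q=1-p$ and $y=\ell/4$ gives $\phi(p)\ge(1-p)\ell/2-2e^{-\ell/4}$.
\end{itemize}
Together, these give
\begin{align}
\E_1\phi(p)\ge\bar s\log\bar s-\bar s+\frac\ell{20}\E_1[1-p;\low^c]-o(1).\label{eq-phi}
\end{align}
Insert \eqref{eq-stein} and \eqref{eq-phi} into \eqref{eq-D1}. Since $\Delta\le0$, it follows that $r=O(1)$ and $\E_1[1-p;\low^c]\to0$. In particular,
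\begin{align}
P_1(\eps^{0.9}<p<1/2)\to0,\label{eq-mid}
\end{align}
and $1-p-\one_\low\to0$ in $L^2(P_1)$ and in $L^2(P_*)$. Using \eqref{eq-rho}, we arrive at
\begin{align}
\Delta\ge\E G(\xi)+\bar s(\log\bar s+g-1)-o(1),\qquad G(x)=r(x)+\beta\,\E_*[\rho\one_\low|\xi=x].\label{eq-D2}
\end{align}
If $\bar s\to0$, then \eqref{eq-rho} and \eqref{eq-D2} give $\Delta\ge-o(1)$, and we are done. Assume from now on that $\bar s$ has a positive limit.

\subsubsection*{Step 3: Reduction to a product law}
The Gaussian $L^1$ Poincar\'e inequality~\cite{Pisier} states that $\E|f(\xi)-\E f(\xi)|\le2\sqrt v\,\E|f'(\xi)|$. Apply it to $f(x)=Q^x(u)$ and sum over $u$. This gives $\E\|Q^\xi-P_*\|_1\le2\sqrt{2vr}\to0$.

By \eqref{eq-rho}, $G(x)\ge r(x)-\beta\sqrt{2r(x)}\ge-\beta^2/2$, and $\E G(\xi)$ is bounded. Discarding a set of values of $\xi$ of vanishing probability therefore raises the mean of $G$ by at most $o(1)$. So we can choose $x$, depending on $\eps$, such that $Q=Q^x$ satisfies
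\begin{align}
\|Q-P_1\|_1\to0,\qquad G(x)\le\E G(\xi)+o(1),\qquad r(x)=O(1).\label{eq-x}
\end{align}

\subsubsection*{Step 4: A spike is hidden when no agent raises a flag}
Both $Q=\prod_mQ_m$ and $P_0=\prod_mP_{0,m}$ are product laws. Let $\Lambda_m=\log(Q_m(U_m)/P_{0,m}(U_m))$ and $\Lambda=\sum_m\Lambda_m$. Under $Q$, the $\Lambda_m$ are independent, with values in $(-\infty,\infty]$.

The set $\{u:Q(u)>\eps^{-0.2}P_0(u)\}$ has $P_0$-probability at most $\eps^{0.2}$, and hence $P$-probability at most $\eps^{0.2}+\sqrt\eps$. On $\low$, we have $P_1\le\eps^{-0.1}P$. With \eqref{eq-x}, this gives $Q(\low\cap\{\Lambda>0.2\ell\})\to0$.

Markov's inequality gives $P(p\ge1/2)\le2\eps$. Since $P\ge(1-\eps)^kP_0$, we get $P_0(p\ge1/2)\le3\eps$ for small $\eps$. Thus $Q(p\ge1/2,\ \Lambda\le0.9\ell)\le3\eps^{0.1}$. Combining these facts with \eqref{eq-mid}, we obtain
\begin{align}
Q\big(\low\,\triangle\,\{\Lambda\le0.2\ell\}\big)\to0,\qquad Q(0.2\ell<\Lambda\le0.9\ell)\to0.\label{eq-gap}
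\end{align}

Define $F_m=\one\{\Lambda_m>0.3\ell\}$. We claim that
\begin{align}
Q\big(\low\,\triangle\,\{\bF=0\}\big)\to0.\label{eq-flag}
\end{align}
We have $\E_Qe^{-\Lambda_m}\le1$. By the maximal inequality for non-negative supermartingales, all sums $\sum_{m\le j}\Lambda_m$ and $\sum_{m>j}\Lambda_m$ are at least $-0.05\ell$, except with $Q$-probability at most $2\eps^{0.05}$. Outside this exceptional event, a flag implies $\Lambda>0.2\ell$. This proves one half of \eqref{eq-flag}. It also shows, with \eqref{eq-gap}, that uniformly in $j$,
\begin{align}
Q\Big(-0.05\ell\le\sum_{m>j}\Lambda_m\le0.25\ell\Big)\ge\bar s-o(1).
\end{align}
For the other half, let $\mathcal B_j$ be the event that the partial sums of the $\Lambda_m$ first exceed $0.3\ell$ at index $j$, with a value of at most $0.6\ell$. These events are disjoint, and their union contains $\{\bF=0,\ \Lambda>0.9\ell\}$. Since $\mathcal B_j$ is independent of $\sum_{m>j}\Lambda_m$,
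\begin{align}
(\bar s-o(1))\sum_jQ(\mathcal B_j)\le Q(0.25\ell<\Lambda\le0.85\ell)\to0.
\end{align}
Hence $Q(\bF=0,\ \Lambda>0.9\ell)\to0$, and \eqref{eq-flag} follows from \eqref{eq-gap}.

\subsubsection*{Step 5: Conclusion}
Given $\mathcal E_i$ and $\xi=x$, the channels from $W_m=Z_{m,i}$ to $F_m$ form a rule. By \eqref{eq-flag}, it has $s=\bar s+o(1)$. By data processing, $\sum_mI_m\le r(x)$. Moreover, $\E_*[\rho\one\{\bF=0\}|\xi=x]=-s\sum_m\mu_m$. By \eqref{eq-rho}, \eqref{eq-x} and \eqref{eq-flag}, replacing $\low$ by $\{\bF=0\}$ changes $G(x)$ by $o(1)$. So \eqref{eq-D2} becomes
\begin{align}
\Delta\ge\sum_mI_m-\beta s\sum_m\mu_m+s(\log s+g-1)-o(1)=-s(\Psi-g)-o(1).
\end{align}
Lemma~\ref{lem-rule}(a) completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem-upper}}

Agents beyond the first $M_0$ stay silent, so we may treat $M\le M_0$ as fixed. Take the rule of Lemma~\ref{lem-rule}(b), and put $t=1/e$. Since $n\eps\ge\ell$, terms of size $o(\ell)$ per block can be ignored.

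\subsubsection*{The test channel}
Let $V_i=1$ mean that a spike at position $i$ is announced outright. We obtain $V^n$ from $K^n$ by changing each one to a zero independently with probability $t$. By the strong functional representation lemma of Li and El Gamal~\cite[Thm.~1]{LE}, this joint law can be realized as $V^n=f(K^n,T)$, with $T$ independent of $K^n$ and, in bits,
\begin{align}
H(V^n|T)\le I(K^n;V^n)+\log_2\big(I(K^n;V^n)+1\big)+4.
\end{align}
We identify $T$ with the map $f(\cdot,T)$, so that it is finite-valued. We take it independent of the source and the noises, and use it as the time-sharing variable. As $I(K^n;V^n)\le nH_2(\eps)=O(\ell^2)$,
\begin{align}
H(V^n|T)\le nI(K;V)+O(\log\ell).\label{eq-sfrl}
\end{align}

Fix $\theta$ with $\sqrt{2\lambda}<\theta<1$. Agent $m$ computes $\hat K_{m,i}=\one\{Y_{m,i}>\theta a\}$ and $V_m^n=f(\hat K_m^n,T)$. Where $\hat K_{m,i}=1$ and $V_{m,i}=0$, it draws $F_{m,i}$ by applying its channel of the rule to $Y_{m,i}-a$. Elsewhere it sets $F_{m,i}=0$. Its output is $U_m=(V_m^n,F_m^n)$. The decoder sets $\hat X_i=a$ if $V_{1,i}=1$ or some $F_{m,i}=1$, and $\hat X_i=0$ otherwise.

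\subsubsection*{Detection errors}
We have
\begin{align}
\Pr(\hat K_{m,i}\ne K_i)\le e^{-\theta^2a^2/2}+\eps\,e^{-(1-\theta)^2a^2/(2+2v)}=O(\eps^{1+\gamma})
\end{align}
for some $\gamma>0$, because $a^2\ge\ell/\lambda$ and $\theta^2>2\lambda$. Let $\bU^\circ$ be the output of the ideal system in which every agent uses $K^n$ in place of $\hat K_m^n$, with the same randomness. Then $\Pr(\bU\ne\bU^\circ)=O(\ell\eps^\gamma)$.

The number of detections $N=\sum_{m,i}\hat K_{m,i}$ satisfies $\E N^2=O(\ell^2)$. Listing the nonzero entries of $\bU$ is a prefix code of length $O((N+1)\ell)$. By the Cauchy--Schwarz inequality, $H(\bU|\bU^\circ)\le\log2+o(1)$. Therefore
\begin{align}
I(\bY^n;\bU|T)\le I(K^n,\bY^n;\bU^\circ|T)+O(1).
\end{align}
Similarly, $|X^n-\hat X^n|^2\le2|X^n|^2+2a^2N$ has a second moment polynomial in $\ell$. So detection errors add $o(1)$ to the squared error of the block.

\subsubsection*{The ideal system}
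Here the tuples $(K_i,\xi_i,\bY_i,V_i,\bF_i)$ are i.i.d., and $\bF^n$ is independent of $T$ given $(K^n,\bY^n,V^n)$. By \eqref{eq-sfrl},
\begin{align}
I(K^n,\bY^n;\bU^\circ|T)&\le H(V^n|T)+H(\bF^n|V^n)-H(\bF^n|K^n,\bY^n,V^n)\nonumber\\
&\le nI(K,\bY;V,\bF)+O(\log\ell).
\end{align}
Let $q=\Pr(V=0,\bF=0|K=1)$. Given $K=1$, the law of $(Y_m-a)_m$ tends in total variation to that of $(W_m)_m$. Hence $q\to ts$ and $I(\bY;\bF|K=1,V=0)\to\sum_mI_m$. Only the outcome $(V,\bF)=0$ leaves $K$ uncertain, so $H(K|V,\bF)=\eps q(\ell+1-\log q)+o(\eps)$. It follows that
\begin{align}
I(K,\bY;V,\bF)=\eps\Big(\ell+1-q(\ell+1-\log q)+t\sum_mI_m+o(1)\Big).\label{eq-rate}
\end{align}
The squared error per letter is $\eps\big(v+qa^2+2at\,\E[\xi\one\{\bF=0\}|K=1,V=0]\big)$. By Gaussian integration by parts, the last expectation equals
\begin{align}
v\,\E\Big[\one\{\bF=0\}\sum_mZ_m\,\Big|\,K=1,V=0\Big]=v\Big(-s\sum_m\mu_m+o(1)\Big).
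\end{align}
With \eqref{eq-par}, this gives
\begin{align}
\lambda\E(X-\hat X)^2=\eps\Big(q(\ell+g)-\beta ts\sum_m\mu_m+o(1)\Big).\label{eq-dist}
\end{align}
Add \eqref{eq-rate} and \eqref{eq-dist}. The terms $q\ell$ cancel exactly, and by \eqref{eq-Psi} the sum is
\begin{align}
\eps\Big(\ell+1-ts\big(\Psi-g+\log\tfrac1t\big)+o(1)\Big)\le\eps(\ell+1-3c+o(1)).
\end{align}
This proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm-spike}}

Let $\eps$ be small. By Lemma~\ref{lem-upper} and \eqref{eq-BT}, there is a $D$ with $R_X^{CEO}(D)+\lambda D\le\eps(\ell+1-\frac52c)$. Additional agents cannot increase $R_X^{CEO}(D)$, so the $D$ found for $M_0$ serves for all larger $M$. By Lemma~\ref{lem-lower} and \eqref{eq-BT}, $R_X^{(k)}(D)+\lambda D\ge\eps(\ell+1-\frac32c)$ for all $k\le\eps^{-1/2}$. Subtracting gives the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm-generic} and Corollary~\ref{cor-gauss}}

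For integers $M\ge2$, $k\ge1$ and $j\ge3$, define the compact set
\begin{align}
\Theta_j=\big\{(\sigma_Z,\lambda):\ 1/j\le\sigma_Z\le j,\ \ 1/j\le2\lambda\sigma_Z^2\le1-1/j\big\}.
\end{align}
Let $\mathcal O_{M,k,j}$ be the set of sources in $\mathcal P_J$ with $\inf_nL_n(X)<L_k(X)$ at every point of $\Theta_j$. By Lemma~\ref{lem-cont}, this inequality defines an open set of triples $(X,\sigma_Z,\lambda)$. As $\Theta_j$ is compact, $\mathcal O_{M,k,j}$ is open. We show that it is dense.

\subsubsection*{Approximating a given source}
Subgaussian sources with Fisher information strictly below $J$ are dense in $\mathcal P_J$. Indeed, let $N_t\sim\mathcal N(0,t)$ be independent of $X$. Stam's inequality~\cite{Stam} gives $J(X+N_t)\le1/(t+1/J)<J$. Moreover, $J(X+N_t)=t^{-1}-t^{-2}\mmse(X|X+N_t)$ is $W_2$-continuous in the law of $X$~\cite{WV}. So the strict inequality survives when $X$ is truncated at a high level. It therefore suffices to approximate a subgaussian source $X_{(0)}$ with $J(X_{(0)})<J$.

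\subsubsection*{Choosing the other components}
Consider a point of $\Theta_j$. Lemmas~\ref{lem-lower} and~\ref{lem-upper}, after scaling by $\sigma_Z$, give a spike source and an $n$ with $L_n<L_k$ at that point. By Lemma~\ref{lem-cont}, this persists when we add to the source an independent Gaussian of small variance. The result is a mixture of two Gaussians, which is subgaussian and has finite Fisher information. The inequality also persists at nearby points of $\Theta_j$.

By compactness, finitely many such sources $X_{(1)},\dots,X_{(r)}$ cover $\Theta_j$. Let $n$ be a common multiple of $k$ and their block lengths. By continuity, there is a $\gamma>0$ with
\begin{align}
\max_{1\le i\le r}\big(L_k(X_{(i)})-L_n(X_{(i)})\big)\ge\gamma\qquad\text{on }\Theta_j.\label{eq-cover}
\end{align}

\subsubsection*{The mixture}
Let $B$ take each of the values $1,\dots,r$ with probability $\delta$, and the value $0$ otherwise. Put $A=\delta^{-1/4}$ and $X=AB+X_{(B)}$. As $\delta\to0$, we have $\delta A^2\to0$, so $X$ tends to $X_{(0)}$ in $W_2$. By convexity of the Fisher information, $X$ lies in $\mathcal P_J$ for small $\delta$.

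Split a pattern $b\in\{0,\dots,r\}^n$ into $n/k$ consecutive pieces of length $k$. Let $d(b)$ be the sum of $\mathcal L$ over the pieces, minus $\mathcal L(b)$. Concatenating test channels shows that $d(b)\ge0$. For the constant pattern $b=(i,\dots,i)$, we have $d(b)=n(L_k(X_{(i)})-L_n(X_{(i)}))$. Apply Lemma~\ref{lem-mix} with block lengths $k$ and $n$. By \eqref{eq-cover}, uniformly on $\Theta_j$,
\begin{align}
L_k(X)-L_n(X)\ge\frac1n\E d(B^n)-2Ce^{-A^2/C}\ge\gamma\delta^n-2Ce^{-1/(C\sqrt\delta)}.
\end{align}
This is positive for small $\delta$. Hence $\mathcal O_{M,k,j}$ is dense.

\subsubsection*{From slopes to distortions}
Let $X$ belong to all the sets $\mathcal O_{M,k,j}$. By \eqref{eq-BT},
\begin{align}
\inf_{D'}\big(R_X^{CEO}(D')+\lambda D'\big)<L_k(X)\qquad\text{whenever }0<\lambda<\frac1{2\sigma_Z^2}.\label{eq-strict}
\end{align}
Let $2\sigma_Z^2<D<\sigma_X^2$, and suppose that $R_X^{(k)}(D)\le R_X^{CEO}(D)$. Let $-\lambda$ be a subgradient of the convex function $R_X^{CEO}$ at $D$. Since $R_X^{CEO}(D)>0=R_X^{CEO}(\sigma_X^2)$, we have $\lambda>0$. By \eqref{eq-BT},
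\begin{align}
L_k(X)\le R_X^{(k)}(D)+\lambda D\le R_X^{CEO}(D)+\lambda D=\inf_{D'}\big(R_X^{CEO}(D')+\lambda D'\big)\le L_k(X).
\end{align}
So equality holds throughout. Lemma~\ref{lem-slope} then gives $\lambda\le1/(2(D-\sigma_Z^2))<1/(2\sigma_Z^2)$, which contradicts \eqref{eq-strict}. This proves Theorem~\ref{thm-generic}.

For Corollary~\ref{cor-gauss}, take $J=1/P$. The law $\mathcal N(0,P)$ lies in $\mathcal P_J$. So Theorem~\ref{thm-generic} provides a source in $\mathcal P_J$ that satisfies \eqref{eq-main} and has $\sigma_X^2\le(1+\eta)P$. The inequality $\entp XJ(X)\ge1$~\cite{Stam} gives $\entp X\ge P$. Finally, $\kappa_X=\entp XJ(X)\le\sigma_X^2/P\le1+\eta$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BZV} T.~Berger, Z.~Zhang, and H.~Viswanathan, ``The CEO problem,'' {\it IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{Berger} T.~Berger, ``Multiterminal source coding,'' in {\it The Information Theory Approach to Communications}, G.~Longo, Ed. Springer, 1978.

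\bibitem{Tung} S.-Y.~Tung, ``Multiterminal source coding,'' Ph.D. dissertation, Cornell University, 1978.

\bibitem{Oohama} Y.~Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' {\it IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{PTR} V.~Prabhakaran, D.~Tse, and K.~Ramchandran, ``Rate region of the quadratic Gaussian CEO problem,'' in {\it Proc. IEEE ISIT}, 2004.

\bibitem{EG} K.~Eswaran and M.~Gastpar, ``Remote source coding under Gaussian noise: Dueling roles of power and entropy power,'' arXiv:1805.06515, 2018.

\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' {\it IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{KP} D.~Krithivasan and S.~S.~Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' {\it IEEE Trans. Inf. Theory}, vol.~55, 2009.

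\bibitem{WA} A.~B.~Wagner and V.~Anantharam, ``An infeasibility result for the multiterminal source-coding problem,'' arXiv:cs/0511103, 2005.

\bibitem{WKA} A.~B.~Wagner, B.~G.~Kelly, and Y.~Altu\u{g}, ``Distributed rate-distortion with common components,'' {\it IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{SP14} F.~Shirani and S.~S.~Pradhan, ``Finite block-length gains in distributed source coding,'' in {\it Proc. IEEE ISIT}, 2014.

\bibitem{SP19} F.~Shirani and S.~S.~Pradhan, ``On the sub-optimality of single-letter coding over networks,'' {\it IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{AKG} A.~Atalik, A.~K\"ose, and M.~Gastpar, ``The price of distributed: Rate loss in the CEO problem,'' arXiv:2202.01489, 2022.

\bibitem{GS} M.~Gastpar and E.~Sula, ``Shannon bounds for quadratic rate-distortion problems,'' arXiv:2409.14822, 2024.

\bibitem{CW} T.~A.~Courtade and T.~Weissman, ``Multiterminal source coding under logarithmic loss,'' {\it IEEE Trans. Inf. Theory}, vol.~60, 2014.

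\bibitem{Huber} P.~J.~Huber, {\it Robust Statistics}. Wiley, 1981.

\bibitem{Pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in {\it Probability and Analysis}, Lecture Notes in Mathematics, vol.~1206. Springer, 1986.

\bibitem{LE} C.~T.~Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' {\it IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{Stam} A.~J.~Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' {\it Information and Control}, vol.~2, 1959.

\bibitem{WV} Y.~Wu and S.~Verd\'u, ``Functional properties of minimum mean-square error and mutual information,'' {\it IEEE Trans. Inf. Theory}, vol.~58, 2012.

\end{thebibliography}

\end{document}
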